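\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\size{\textup{size}}
\def\var{\textup{var}}
\def\vol{\textup{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Central Cuts through Analytic Centers]{\bf A Nearly Tight Quasi-Polynomial Lower Bound for Convex Minimization by Central Cuts through Analytic Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the analytic center cutting-plane method for convex minimization in its basic form. It starts from the unit cube or simplex in $\R^n$, uses exact centers, adds one central subgradient cut per iteration, and never drops, shifts or reweights a cut. For every large $n$, we construct a smooth $1$-Lipschitz convex function on which none of the first $n^{c\ln n/\ln\ln n}$ iterates has value within $2^{-n}$ of the minimum, where $c>0$ is a constant. So the method is not polynomial. The exponent is optimal up to a factor $O(\ln\ln n)$: on every $1$-Lipschitz convex function, the method reaches accuracy $\varepsilon$ in $\exp(O(\ln^2(n+\ln(1/\varepsilon))))$ iterations. The lower bound also applies to the analytic center version of the interactive weight-space algorithm of Karimi, Moazeni and Tun\c{c}el, with a smooth, increasing, concave utility function.
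\end{abstract}
\maketitle

\section{Introduction}

In many optimization problems, the objective function can be examined only one point at a time, and each examination is expensive. An example is the interactive approach to robust linear optimization of Karimi, Moazeni and Tun\c{c}el \cite{KMT}, where every supergradient of a concave utility function has to be elicited from a decision maker. Cutting-plane methods suit such problems, and their cost depends on where the next question is asked. The main choices are
\begin{itemize}
\item \textbf{Center of gravity:} it gives accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon))$ iterations \cite{NY}, but it is hard to compute.
\item \textbf{Volumetric center:} Vaidya's method \cite{Vaidya} and its successors \cite{LSW,JLSW} need $O(n\ln(n/\varepsilon))$ iterations, each of polynomial cost.
\item \textbf{Analytic center:} it is easy to compute and has a long record of success in practice; see \cite{GHV} and the surveys \cite{GV,Mitchell}.
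\end{itemize}

\subsection{Some gaps in the theory of analytic centers}
Goffin, Luo and Ye \cite{GLY} proved that the analytic center cutting-plane method (ACCPM) solves convex feasibility problems in $O(n^2/\varepsilon^2)$ iterations, up to logarithmic factors. Altman and Kiwiel \cite{AK} carried this analysis over to minimization, and Nesterov \cite{Nesterov} analyzed a proximal version. All these bounds are exponential in the number of digits requested. Atkinson and Vaidya \cite{AV} obtained a polynomial bound for a modified method that discards cuts.

The same gap appears in \cite[Theorem 4.3 and Remark 4.1]{KMT}. There, analytic centers are guaranteed to need about $1/\varepsilon^2$ questions, and a polylogarithmic bound is available only with cut elimination. As far as we know, the published literature does not decide whether the unmodified method is polynomial.

\subsection{Contributions and overview}
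We answer this question for convex minimization with central cuts. In both theorems, ACCPM means the algorithm of Section \ref{notation}. It has exact centers and one central cut per iteration, keeps all cuts unchanged, and starts from $P_0$, which is the unit cube or the unit simplex.

\begin{theorem}\label{lower}
There is a constant $c>0$ such that, for every sufficiently large $n$ and either choice of $P_0$, there is a $1$-Lipschitz convex function $f\in C^\infty(\R^n)$ on which the iterates of ACCPM satisfy
\[
f(x^k)-\min_{P_0}f>2^{-n}\qquad\text{for all } k<n^{c\ln n/\ln\ln n}.
\]
\end{theorem}

This is our main result. The error is measured in function values, and the cuts are gradient cuts of one fixed function, so the oracle has no freedom. The second theorem shows that the bound cannot be improved much. In particular, this method admits no exponential lower bound.

\begin{theorem}\label{upper}
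There is a constant $C$ with the following property. Let $n\ge2$ and $0<\varepsilon\le1/2$, and let $f$ be convex and $1$-Lipschitz on $P_0$. For any choice of subgradients, ACCPM has an iterate with $f(x^k)-\min_{P_0}f\le\varepsilon$ and
\[
k\le \exp\big(C\ln^2(n+\ln(1/\varepsilon))\big).
\]
\end{theorem}

Thus the worst-case number of iterations for accuracy $2^{-n}$ is $\exp((\ln n)^{2+o(1)})$.

Several ingredients come from earlier work. Choosing the answers first and the function afterwards is the resisting oracle technique \cite{NY}. Deza, Nematollahi and Terlaky \cite{DNT} used redundant inequalities to distort the central path; here the algorithm must be made to generate such inequalities itself. Our iterates follow a multiscale curve in the spirit of Assouad \cite{Assouad}, built from random Fourier features \cite{RR}, and we steer them using a theorem of Kaluza \cite{Kaluza}. The upper bound uses the potential of \cite{GLY}, a standard log-determinant argument (see \cite{LW}), and Widman's hole-filling idea \cite{Widman}.

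Section \ref{notation} states the algorithm. We prove Theorem \ref{lower} in Section \ref{construction} and Theorem \ref{upper} in Section \ref{convergence}; the two sections can be read independently. Section \ref{conclusion} returns to the weight-space algorithm. Three auxiliary lemmas are proved in Appendix \ref{tools}.

\section{Formulation, notation, and basic identities}\label{notation}

Norms are Euclidean unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The polytope $P_0$ is $[0,1]^n$ or $\{x\ge0:\sum x_i\le1\}$. We write its usual inequalities as $s_j(x)\ge0$, with negative indices $j$.

\medskip
\noindent\textbf{ACCPM:}
\begin{itemize}
\item Step 1: Set $k=0$.
\item Step 2: Let $x^k$ maximize $\Phi_k(x):=\sum_{j<k}\ln s_j(x)$ over the interior of $P_k:=\{x:s_j(x)\ge0,\ j<k\}$.
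\item Step 3: Obtain a subgradient $g^k$ of $f$ at $x^k$. If $g^k=0$, \textbf{stop}.
\item Step 4: Set $s_k(x):=\ip{g^k}{x^k-x}$, increase $k$ by one, and return to Step 2.
\end{itemize}
Multiplying a cut by a positive number does not change the iterates. By convexity,
\begin{equation}\label{convex}
s_j(x)\ge f(x^j)-f(x),\qquad j\ge0.
\end{equation}
We define $D_k(x):=\Phi_k(x^k)-\Phi_k(x)\ge0$ and $\omega(r):=r-1-\ln r$, and we define $\rho_k$ by $\ln\rho_k:=\Phi_{k+1}(x^{k+1})-\Phi_k(x^k)$. The following facts are standard.

\begin{lemma}\label{basic}
(a) For every $x\in\R^n$,
\begin{equation}\label{balance}
\sum_{j<k}\Big(\frac{s_j(x)}{s_j(x^k)}-1\Big)=0.
\end{equation}
Hence $D_k(x)=\sum_{j<k}\omega(s_j(x)/s_j(x^k))$, and $s_j(x^k)\ge s_j(x)/(k+2n)$ for $x\in P_k$ and $j<k$.

(b) For $j<k$ we have $1/3\le s_j(x^{k+1})/s_j(x^k)\le3$. Moreover, $\rho_k\le s_k(x^{k+1})\le e\rho_k$.

(c) For $a\le b$ and $x$ in the interior of $P_b$,
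\begin{equation}\label{energy}
D_b(x)=D_a(x)-\sum_{a\le j<b}\ln\big(s_j(x)/\rho_j\big).
\end{equation}
\end{lemma}
\begin{proof}
Part (a) is the equation $\nabla\Phi_k(x^k)=0$, and (c) follows from the definitions. For (b), put $r_j:=s_j(x^{k+1})/s_j(x^k)$. Apply \eqref{balance} at $k$ with $x=x^{k+1}$, and at $k+1$ with $x=x^k$. Adding the results gives $\sum_{j<k}(r_j+1/r_j-2)=1$. This bounds each $r_j$ and shows that $D_k(x^{k+1})\le1$. Finally, $\ln\rho_k=\ln s_k(x^{k+1})-D_k(x^{k+1})$.
\end{proof}

\section{Construction of a slow instance}\label{construction}

We first describe the idea. If $M$ inequalities pass through the origin, they repel the center, and the method needs roughly $M/\ln M$ iterations to halve its distance to the origin. We use such a stretch of iterations to create $M/n^{O(1)}$ further inequalities through the origin, and then we repeat.

Convexity of $f$ essentially forces these new inequalities to hold at the preceding iterates too. So the iterates must travel through very many points in convex position, while the new cuts push them off this course. We cancel that force with a larger family of cuts, whose own unwanted force acts only on much shorter time scales. A still larger family cancels that force, and so on. Each round divides the time scale by a power of $n$ and multiplies the number of cuts by a power of $\ln n$. We can therefore afford about $\ln n/\ln\ln n$ rounds.

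\subsection{Parameters and three auxiliary lemmas}
Let $K$ be a large integer, the number of cuts we shall prescribe. Asymptotic notation refers to $K\to\infty$. Put
\[
L:=\ln K,\quad \nu:=\lceil\sqrt{L\ln L}\,\rceil,\quad A:=2^\nu,\quad \eta:=A^{-4},\quad m:=2A^{25},
\]
\[
Q_\ell:=\big\lceil mA^4L^{4(2L+\nu-\ell)/\nu}\big\rceil\ \ (1\le\ell\le2L+\nu),\qquad Q_\ell:=A^{11}Q_1\ \ (\ell\le0),\qquad Q:=A^{12}Q_1.
\]
Let $1/\delta$ be the least power of $A$ that is at least $Q^{20}$, and put $\mu:=\delta^{-4}$. Every fixed power of $L$ is $o(A)$, and every fixed power of $A$ is $o(K)$. Also $Q\ge A^{41}$. Since $L^{L/\nu}\le e^\nu$, we have $1/\delta=A^{O(1)}$.

\begin{lemma}\label{curve}
Let $\phi(u):=2e^{-|u|}-e^{-2|u|}$. There is a smooth curve $\gamma:\R\to\R^m$ with $\|\gamma\|=1$, $\|\gamma'\|\le2$ and $\|\gamma\|_\infty\le1/2$, such that $\ip{\gamma(u)}{\gamma(u')}=\tilde\phi(u-u')$, where $|\tilde\phi^{(i)}-\phi^{(i)}|\le C\eta$ on $[-K^2,K^2]$ for $i=0,1,2$.
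\end{lemma}

On $\R^m$ we use the norm
\[
\|b\|_*:=\eta\|b\|+\max_{0\le u\le K^2}\big(|\ip b{\gamma(u)}|+|\ip b{\gamma'(u)}|\big)\le4\|b\|.
\]
For $u_i\in[0,K^2]$ and real $\beta_i$, Lemma \ref{curve} gives
\begin{equation}\label{local}
\Big\|\sum_i\beta_i\gamma(u_i)\Big\|_*\le C\max_u\sum_i|\beta_i|\big(e^{-|u-u_i|}+\eta\big),
\end{equation}
and the same bound holds with $\gamma'$ in place of $\gamma$.

Let $G(v):=1/v-2v/(1-v^2)$ on $(0,1)$. Then $G'\le-1$, and $G$ vanishes at $v_*:=1/\sqrt3$. Define $\Psi$ on $(-v_*,\infty)$ by
\begin{equation}\label{psi}
\Psi(a)=G(v),\qquad\text{where } a=1/G(v)+v-v_*,\quad 0<v<v_*.
\end{equation}

\begin{lemma}\label{psilemma}
The function $\Psi$ is decreasing and log-convex, $a<1/\Psi(a)<a+1$, and $1/2\le(1/\Psi)'\le1$. For $a\ge-1/4$ we have $\Psi(a)\asymp(1+a)^{-1}$ and $|\Psi''(a)|\le C(1+a)^{-3}$.
\end{lemma}

\begin{lemma}\label{kaluza}
Let $(w_r)_{r\ge0}$ be positive, decreasing and log-convex, with infinite sum. Suppose that $\sum_{r=0}^iw_rb_{i-r}=F_i$ for $i\ge0$ in a normed space, and put $F_i:=0$ for $i<0$. There are numbers $\pi_r\ge0$ $(r\ge1)$ with sum $1$, depending only on $w$, whose tails $\lambda_r:=\sum_{i>r}\pi_i$ satisfy
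\[
w_0b_i=\sum_{r\ge1}\pi_r(F_i-F_{i-r}),\qquad w_0\sum_{r\le i}b_r=\sum_{r\ge0}\lambda_rF_{i-r},\qquad
1\le\frac1{Nw_0}\sum_{r<N}\lambda_r\sum_{r<N}w_r\le2
\]
for every integer $N\ge1$. Moreover,
\[
\|b_i\|\le 4\Big(\sum_{r<N}w_r\Big)^{-1}\max_{r\le i}\big(\|F_r\|+N\|F_r-F_{r-1}\|\big).
\]
\end{lemma}

\subsection{The cuts of one phase}\label{phase}
We use $N+1$ of the variables, where $N:=2\delta^{-45}$, and call them $h,x_1,\dots,x_N$. The first cuts will give inequalities $0\le x_i\le\zeta_ih$ with $\zeta_i>0$. Put $z_i:=2x_i/(\zeta_ih)-1\in(-1,1)$. If $B$ is an affine function of $z$, then $hB(z)$ is linear in the original variables. We write $|B|$ for the sum of the absolute values of the coefficients of $B$, including the constant term.

An iterate with $h=h_*$ is \emph{ready} if there are $O(K)$ current inequalities and they are of the following three kinds.
\begin{itemize}
\item \emph{Homogeneous inequalities.} These are $h\ge0$, all $h(1\pm z_i)\ge0$, and inequalities $hB(z)\ge0$ that involve only coordinates $z_i$ used in earlier phases. Their number $M$ satisfies $\delta^{-25}\le M\le2K$.
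\item \emph{Ceilings} $h\le h_j$. The lowest one has $h_j\le(1+4L/M)h_*$.
\item \emph{Remote inequalities} $1-hB(z)\ge0$, with $|B|\le K^{-5}/h_*$.
\end{itemize}
A phase starts at a ready iterate, and we number its steps from $0$. Put $\tau:=\delta^{10}M$ and define the \emph{time} $t$ by $h=h_*\tau/(\tau+t)$. Let $J$ be the largest integer with $T:=10L2^J\le\delta^8\tau$. Then
\[
\mu\le\delta^{19}M\le2^J\le T\le K,\qquad 6\nu\le J\le2L.
\]
From the unused coordinates $z_i$, take $\delta^{-25}$ coordinates $v_p$, called \emph{buttons}, and one block $y_\ell\in\R^m$ for each $-4\nu<\ell\le J$. The values at step $j$ are written $t_j$, $v^j$ and $y^j$. At step $k$, the \emph{age} of cut $j$ is $|t_k-t_j|$.

Each cut of the phase has the form $\sigma_j/(\tau+t)\ge0$, which is affine in the original variables. There are two kinds:
\begin{align*}
\text{a \emph{press} of button $p$:}\qquad&\sigma_j=\alpha_j(t-t_j)+\mu(v_p-v_p^j),\\
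\text{a \emph{signal} on button $p$:}\qquad&\sigma_j=\alpha_j(t-t_j)+v_p^j-v_p+\ip{q_j}{y-y^j}.
\end{align*}
A press always uses a button that minimizes $v_p^j$. A signal immediately follows a press of the same button. Each signal has a \emph{type} $\ell$, with $-4\nu<\ell\le J$ or $\ell=J+\nu$. Signals of type $J+\nu$ are called \emph{anchors}. They have $\alpha_j:=0$, so they are new homogeneous inequalities. All other cuts have
\[
\alpha_j:=\big(\tau-\mu\min\nolimits_pv_p^j\big)/(\tau+t_j).
\]

The types are switched on in order. Let $\chi(r):=\min\{1,\max\{0,r\}\}$. Put $H_\ell:=\max\{1,2^\ell\}$ for $\ell\le J$, and $H_{J+\nu}:=2^{J+1}$. Put $r_\ell(t):=t/H_\ell-4L$. For $\ell\le J$ define
\[
d_\ell(t):=\epsilon_\ell\min\{1,e^{r_\ell(t)-2L-1}\},\quad \kappa_\ell(t):=2^\ell d_\ell(t),\quad
\bar y_\ell(t):=\chi(r_\ell(t)-2L-1)\,\gamma(t/2^\ell),
\]
where $\epsilon_\ell:=1/L$ for $\ell\ge1$ and $\epsilon_\ell:=A^{-8}$ for $\ell\le0$. The curve $\bar y$ is the intended path of $y$. For $t\ge8LH_\ell$ we have $d_\ell(t)=\epsilon_\ell$ and $\bar y_\ell(t)=\gamma(t/2^\ell)$.

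For each multiple $\theta\in(0,T]$ of $\delta$, \emph{batch} $\theta$ begins at the first step with $t\ge\theta$. It consists of $\lfloor Q_\ell\chi(r_\ell(\theta))\rfloor$ signals of each type $\ell$, each preceded by its press. So it has at most $Q$ signals. All steps outside the batches are presses, which we call \emph{plain}. The phase ends with the last batch, and by then it has created at least $2^J\ge\delta^{19}M$ anchors.

For a signal $j$ of type $\ell$ in batch $\theta_j=\theta$, the vector $q_j$ is the sum of the following terms.
\begin{itemize}
\item If $\ell\ge1$: a \emph{spike} $-A2^{i-1}\gamma(\theta/2^i)$ in every block $i\le\ell-\nu$.
\item If $\ell\le0$ and $\theta\ge A^7$: a \emph{weak spike} $-A^{-7}\gamma(\theta/A^6)$ in block $6\nu$.
\item If $\ell\le J$ and $r_\ell(\theta)\ge1$: the \emph{control} $2^\ell b_\ell(\theta)$ in block $\ell$. In addition, $2m$ of these signals receive a \emph{brace} $\pm\kappa_\ell(\theta)e_i$ in block $\ell$, one for each sign and each unit vector $e_i$.
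\end{itemize}
A spike or weak spike in block $i$ occurs only when $\theta\ge8LH_i$.

It remains to choose the controls. For a signal $j$, let $\iota_j:=0$ if it is an anchor and $\iota_j:=1$ otherwise. Put
\[
\bar a_j(u):=\iota_ju+\ip{q_j}{\bar y(\theta_j+u)-y^j},\qquad W_j(u):=\Psi(\bar a_j(u))\ \ (0<u\le T),\qquad W_j(0):=\Psi(0).
\]
We set $b_\ell(\theta):=0$ if $r_\ell(\theta)<1$; in that case no signal has touched block $\ell$ yet. Otherwise, $b_\ell(\theta)$ is the unique vector for which block $\ell$ of the following equation holds:
\begin{equation}\label{plan}
\sum_{j:\ \theta_j\le\theta}W_j(\theta-\theta_j)\,q_j=0.
\end{equation}
This uses only information available before batch $\theta$ begins.

\subsection{The controls stay small}
Define $a_\ell(u):=u$ for $\ell\le0$. For $\ell\ge1$ define $a_\ell(u):=\iota u+2^\ell(1-e^{-Au/2^\ell})$, where $\iota$ is $0$ for anchors and $1$ otherwise. Put $w_\ell:=\Psi\circ a_\ell$. Each $a_\ell$ is increasing and concave, so $w_\ell$ is decreasing and log-convex. For $\ell\ge1$ and $0\le u\le T$,
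\[
1/w_\ell(u)\asymp1+a_\ell(u)\asymp1+u+\min\{Au,2^\ell\}.
\]

\begin{lemma}\label{control}
(a) Suppose that a signal $j$ of type $\ell$ has $|\bar a_j(0)|\le\eta$, and that $\|b_\ell(\theta_j)\|_*\le d_\ell(\theta_j)$ if $\ell\le J$. Then $\bar a_j(u)=a_\ell(u)+o(1+a_\ell(u))$, uniformly on $[0,T]$.

(b) If $|\bar a_j(0)|\le\eta$ for all signals with $\theta_j<\theta$, then $\|b_\ell(\theta)\|_*\le d_\ell(\theta)$ for all $\ell\le J$.
\end{lemma}
\begin{proof}
(a) We have the telescoping identity
\[
2^{i-1}\big(1-\phi(u/2^i)\big)=2^i\big(1-e^{-u/2^i}\big)-2^{i-1}\big(1-e^{-u/2^{i-1}}\big),\qquad u\ge0.
\]
Write $\bar a_j=a_\ell+\beta_j+\varepsilon_j$. Here $\beta_j(u)$ is the contribution of block $\ell$ to $\ip{q_j}{\bar y(\theta_j+u)-\bar y(\theta_j)}$ if $1\le\ell\le J$, and $\beta_j:=0$ otherwise. The identity, Lemma \ref{curve} and $2^{-4\nu}=\eta$ give
\[
|\beta_j|\le C\min\{u,2^\ell\}/L,\quad|\beta_j'|\le C/L,\quad|\varepsilon_j(0)|\le\eta,\quad|\varepsilon_j'|\le CA(\eta L+e^{-u/\eta}).
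\]
In particular $|\varepsilon_j|\le CA\eta L(1+u)$, which proves (a).

(b) We use induction on $\theta$, so the estimates above hold for all earlier signals. Consider functions $X_j$ on $[0,T]$, indexed by these signals of one type and extended by zero to $u<0$. Put
\[
\size(X):=\int_0^T\sup_j|X_j|,\qquad \var(X):=\sup_j\big(|X_j(0)|+|X_j(0+)|\big)+\int_0^T\sup_j|X_j'|.
\]
The families $W$ and $w_\ell$ have size $O(L)$ and variation $O(1)$. We claim that $W_j=w_\ell+X_j+Y_j$, where $X_j(0)=Y_j(0)=0$, where $Y_j=0$ unless $1\le\ell\le J$, and where
\begin{equation}\label{split}
\size(X)+\frac{\var(X)}A\le\frac C{A^2},\qquad \size(Y)\le\frac CL,\qquad \sup|Y_j|+\var(Y)\le\frac{C}{2^\ell L}.
\end{equation}
Indeed, $W_j-\Psi(a_\ell+\beta_j)$ has size $O(A\eta L^2)$ and variation $O(A^2\eta L)$, and we put it into $X_j$. Since $ua_\ell'\le a_\ell$, the remaining term $E_j:=\Psi(a_\ell+\beta_j)-w_\ell$ satisfies
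\[
|E_j|\le C\min\{u,2^\ell\}w_\ell^2/L,\qquad|E_j'|\le Cw_\ell^2/L.
\]
Let $Y_j:=E_j\min\{1,Au/2^\ell\}$, and put $E_j-Y_j$ into $X_j$. Now \eqref{split} follows by integration, using $w_\ell\le C/(1+Au)$ for $u\le2^\ell/A$ and $w_\ell\le C/(2^\ell+u)$ for larger $u$.

Fix a block $\ell$. Multiplying \eqref{plan} by $\delta/(2^\ell Q_\ell)$ gives
\[
\delta\sum_{r\ge0}w_\ell(r\delta)\,b_\ell(\theta-r\delta)=F(\theta).
\]
Here $F$ is a sum of terms $\delta\sum_jZ_j(\theta-\theta_j)p_j$, in which $Z_j$ is one of the functions above and $p_j$ is a summand of block $\ell$ of $-q_j/(2^\ell Q_\ell)$. It involves only controls from earlier batches. Suppose that, in such a term, the sum of $\|p_j\|_*$ over each batch is at most $\varrho$. For $H\ge\delta$, the norm of the term plus $H/\delta$ times the norm of its increment is at most $C\varrho(\size(Z)+H\var(Z))$.

We have $\int_0^{1/A}w_\ell\ge c/A$, and $\int_0^{2^\ell}w_\ell\ge c$ if $\ell\ge1$. Apply Lemma \ref{kaluza} with window length $H/\delta$, for $H=1/A$ or $H=2^\ell$. The contribution of the term to $\|b_\ell(\theta)\|_*$ is at most
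\begin{equation}\label{rules}
CA\varrho\big(\size(Z)+\var(Z)/A\big),\qquad\text{and also}\qquad C\varrho\big(\size(Z)+2^\ell\var(Z)\big)\ \text{ if }\ell\ge1.
\end{equation}
We show that the contributions add up to $o(d_\ell(\theta))$. Recall that $d_\ell$ is nondecreasing, and equals $\epsilon_\ell$ once any spike or weak spike is present.

\emph{Controls.} Here $\varrho\le d_\ell(\theta)$, and $Z$ is $X$ or $Y$. By \eqref{split} and \eqref{rules}, they contribute $O(d_\ell(\theta)/L)$.

\emph{Small terms.} With $Z=W$, the first bound in \eqref{rules} is $CAL\varrho$. The braces have $\varrho\le8A^{-4}d_\ell(\theta)$. Summed over all types, the weak spikes have $\varrho\le CL^{25}A^{-2}$, and for $\ell\le0$ the spikes have $\varrho\le CLA^{-10}$. All these contributions are $o(d_\ell(\theta))$.

\emph{Spikes of a type $k\ge\ell+\nu$, when $\ell\ge1$.} Here $\varrho\le CAQ_k/Q_\ell\le CAL^{-4}$. The part $X$ contributes $O(L^{-4})$ by the first bound in \eqref{rules}. For the part $Y$ we use the second bound, in which \eqref{local} lets us replace $\size(Y)$ by $C(2^{\ell-k}+\eta)\le C/A$. Since also $2^\ell\var(Y)\le C/A$, it contributes $O(L^{-4})$.

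In the part $w_k$, removing the rounding of the batch sizes costs $O(A^2L/Q_\ell)$. What remains is
\[
\frac{AQ_k}{2Q_\ell}\,\delta\sum_{r\ge0}w_k(r\delta)\,\chi\big(r_k(\theta-r\delta)\big)\,\gamma\big((\theta-r\delta)/2^\ell\big).
\]
By \eqref{local}, this expression and $2^\ell$ times its derivative in $\theta$ have norm at most
\[
CAL^{-4}\Big(\delta\sum_{r\delta\le2^\ell}w_k(r\delta)+\eta L\Big)\le CL^{-3},
\]
because $w_k(u)\le C/(1+Au)$ for $u\le2^\ell$. So it contributes $O(L^{-3})$. There are $O(L)$ types $k$, and their total is $O(L^{-2})=o(\epsilon_\ell)$.
\end{proof}

When the conclusion of (b) holds, the definition of $q_j$ gives
\begin{equation}\label{coeff}
\|(q_j)_\ell\|\le A^{10}\kappa_\ell(\theta_j)\ \text{ for every block }\ell,\qquad \Big|\frac d{dt}\ip{q_j}{\bar y(t)}\Big|\le CAL.
\end{equation}

\subsection{The centers follow the intended path}
Differentiating the barrier with respect to $v_p$, $y$ and $\ln h$ shows that every center of the phase satisfies
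\begin{align}
\frac{2v_p}{1-v_p^2}&=\sum_{\text{presses of }p}\frac\mu{\sigma_j}-\sum_{\text{signals on }p}\frac1{\sigma_j}+O(K^{-4}),\label{veq}\\
\frac{2y}{1-y^2}&=\sum_{\text{signals}}\frac{q_j}{\sigma_j}+O(K^{-4}),\label{yeq}\\
\frac1\tau\sum_j\Big(\frac{\alpha_j(\tau+t)}{\sigma_j}-1\Big)&=\Theta(t)+O(K^{-4}),\qquad\Theta(t):=\frac1\tau\Big(M-\sum_{\text{ceilings}}\frac h{h_j-h}\Big).\label{teq}
\end{align}
The left side of \eqref{yeq} is taken coordinatewise, and the errors come from the remote inequalities.

The function $\Theta$ is increasing, $\Theta\le\delta^{-10}$, and $\Theta(0)=O(K^{-4})$. The lowest ceiling reads $t\ge-t_c$ with $0<t_c\le4L\delta^{10}$, and its term in the sum is $(\tau-t_c)/(t+t_c)$. Hence
\begin{equation}\label{theta}
\Theta(t)\ge c\delta^{-10}/L\ \ (t\ge\delta^3),\qquad \Theta(t+\delta^2)-\Theta(t)\ge c\delta^{-3}\ \ (-t_c<t\le\delta^3).
\end{equation}

\begin{lemma}\label{track}
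The following hold at every step $k$ of the phase.
\begin{enumerate}
\item[(a)] $t_j-\delta^2\le t_k\le t_{k-1}+\delta^2$ for all $0\le j<k$.
\item[(b)] $(1+\kappa_\ell(t_k))\,\|y^k_\ell-\bar y_\ell(t_k)\|\le\delta^{1/3}$ for every block $\ell$.
\item[(c)] An earlier cut of age $u$ has $\sigma_j\asymp\mu+u$ if it is a press, and $\sigma_j\asymp1+a_\ell(u)$ if it is a signal of type $\ell$.
\item[(d)] $\max_pv_p^k\le v_*+O(\delta^2)$ and $|\min_pv_p^k|\le\delta^{10}$. A minimizing button has no press of age less than $\delta^{-13}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step $0$ is immediate from \eqref{veq} and \eqref{yeq}. Assume the claims for all steps before $k$. Constants inherited from this hypothesis will affect (a)--(d) only through negligible terms, so they do not accumulate.

By (a), batches do not overlap and $|t_j-\theta_j|\le\delta$. By (b), \eqref{coeff} and Lemma \ref{control}, applied batch by batch, every earlier signal has $|\bar a_j(0)|\le\delta^{1/4}\le\eta$, and its control is within the stated bound.

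\emph{Rough bounds.} By Lemma \ref{basic}(b), the numbers $1\pm v_p$, $t+t_c$, and $\sigma_j$ for $j<k-1$ change by a factor of at most $9$ in the last step. Applied to a recent press, or to $t+t_c$ if $k=1$, this gives $|t_k-t_{k-1}|=O(\mu)$. Presses of one button are at least $\delta^{-13}$ apart in time. So all terms on the right of \eqref{veq}, except those of the last press and its signal, add up to $O(\delta^8)$.

Equation \eqref{veq} then shows that the newest cut has $\sigma_{k-1}\ge c\mu$ if it is a press, and $\sigma_{k-1}\ge c$ if it is a signal. Thus the lower bounds in (c) hold at step $k$, with worse constants and with ages measured at step $k-1$. In particular, the sum of $1/\sigma_j$ over all cuts in batches is $O(QL/\delta)=O(\delta^{-2})$.

\emph{Proof of (a).} The equations $2v/(1-v^2)=\mu/\sigma$ and $\sigma=u+\mu v$ are solved by
\[
1/\sigma=w(u):=3\big/\big(2u+\sqrt{u^2+3\mu^2}\big).
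\]
Hence a plain press has $1/\sigma_j=(1+O(\delta^8))\,w(t_k-t_j)$. For the last press of a button, this follows from \eqref{veq} and $\alpha_j=1+O(\delta^8)$. For the others, it holds because their ages exceed $\mu\delta^{-8}$. Let $\Sigma_k(t)$ be the sum of $w(t-t_j)$ over the plain presses $j<k$. Then \eqref{teq} gives
\begin{equation}\label{clock}
|\Sigma_k(t_k)-\Theta(t_k)|\le C\delta^{-2},
\end{equation}
and the same holds at all earlier steps.

We claim that at a step $i<k$ with $t_i\ge\delta^3$, at least $c\mu\delta^{-10}/L^2$ plain presses have age at most $3\mu$. If $t_i\le2\mu$, this follows from \eqref{theta} and \eqref{clock}. Otherwise, for integers $1\le r\le t_i$, let $k_r$ be the first step with $t\ge r$, and let $k_0:=0$. Let $n_r$ count the plain presses in $[k_{r-1},k_r)$. By \eqref{clock},
\[
\sum_{r'\le r}w(r-r')\,n_{r'}=\Theta(t_{k_r})+O(\delta^{-6}).
\]
The function $w$ is log-convex on $[0,\infty)$, since $S:=3/w$ satisfies $SS''\le3<(S')^2$. So Lemma \ref{kaluza} applies. For $K\le K'\le K^2$ we have $\sum_{r<K'}w(r)\asymp L$, and hence $\sum_{r<K'}\lambda_r\asymp w(0)K'/L$. Comparing $K'=K$ with a large constant multiple of $K$ gives $\lambda_r\ge\lambda_K\ge cw(0)/L$ for $r\le K$.

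The terms $\Theta(t_{k_r})$ are nondecreasing, so they contribute at least $c\delta^{-10}/L^2$ to each $n_r$. The errors contribute at most $C\delta^{-6}\sum_{r<\mu}\lambda_r/w(0)\le C\mu\delta^{-6}$ to any sum of $\mu$ consecutive $n_r$. This proves the claim.

Let $F_i:=\Sigma_i-\Theta$, a decreasing function. If $t_i\ge\delta^3$, the claim gives $F_i'\le-c\delta^{-6}/L^2$ within distance $\delta^2$ of $t_i$. Therefore
\[
F_i(t_i+\delta^2)\le-c\delta^{-3},\qquad F_i(t_i-\delta^2)\ge c\delta^{-3}.
\]
If $t_i<\delta^3$, the first inequality follows from \eqref{theta}, and the lowest ceiling excludes $t\le t_i-\delta^2$. We have $F_k\ge F_i$, and $F_k\le F_{k-1}+1$ on $[t_{k-1},\infty)$. So \eqref{clock} implies (a).

\emph{Proof of (b).} Consider a signal $j$ on button $p$, and put $a_j^k:=\sigma_j-(v_p^j-v_p^k)$. If its age is at most $\delta^{-2}$, its press has $\sigma_{j-1}/\mu=v_p^k+O(\delta^2)$. Equation \eqref{veq} at steps $j$ and $k$ then gives
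\begin{equation}\label{button}
v_p^j=v_*+O(\delta^2),\qquad G(v_p^k)=1/\sigma_j+O(\delta^2).
\end{equation}
By \eqref{psi}, it follows that $1/\sigma_j=(1+O(\delta^2))\Psi(a_j^k)$. This also holds for older signals, since they have $\sigma_j\ge c\delta^{-2}$.

Put $\Delta:=y^k-\bar y(t_k)$ and $\hat a_j:=a_j^k-\ip{q_j}\Delta$. Let $\theta$ be the largest multiple of $\delta$ that does not exceed $\max_{j<k}t_j$. By (a) and \eqref{coeff},
\[
\hat a_j=\bar a_j(\theta-\theta_j)+O\big(A^2\delta+\delta^8(\theta-\theta_j)\big).
\]
So $\Psi(\hat a_j)=(1+O(A^2\delta))W_j(\theta-\theta_j)$ whenever $\theta_j<\theta$. These weights sum to $O(QL/\delta)$, and batch $\theta$ has at most $Q$ signals. Write $\kappa_\ell$ and $\bar y$ for the values at $t_k$, and note that $\bar y_\ell=0$ unless $\kappa_\ell\ge A^{-12}$. From \eqref{plan}, \eqref{coeff} and \eqref{yeq}, we find that block $\ell$ of
\[
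\frac{2y^k}{1-(y^k)^2}-\frac{2\bar y}{1-\bar y^2}+\sum_{\text{signals }j<k}\big(\Psi(\hat a_j)-\Psi(a_j^k)\big)q_j
\]
has norm at most $Q^2\kappa_\ell+CK^{-4}$.

Take the inner product with $\Delta$. The first difference gives at least $2\|\Delta\|^2$, and every term of the sum is nonnegative. A signal $j<k-1$ of age at most $1/A$ has $a_j^k,\hat a_j=O(1)$, so its term is at least $c\ip{q_j}\Delta^2$. If $\kappa_\ell^2\ge\delta$, then at least $1/(2A\delta)$ complete batches of such signals contain braces in block $\ell$. The braced signals of each such batch give at least $c\kappa_\ell^2\|\Delta_\ell\|^2$. Hence
\[
\sum_\ell\Big(1+\frac{c\kappa_\ell^2}{A\delta}\Big)\|\Delta_\ell\|^2\le\sum_\ell\big(Q^2\kappa_\ell+CK^{-4}\big)\|\Delta_\ell\|.
\]
By the Cauchy--Schwarz inequality, the left side is at most $CLAQ^4\delta\le\delta^{3/4}$. This gives (b).

\emph{Proof of (c).} Now $a_j^k=\hat a_j+o(1)$, so Lemma \ref{control}(a) gives the claim for signals. For a press, only the lower bound at ages below $4\mu$ needs an argument. It is immediate if $v_p^k\ge1/2$, and otherwise \eqref{veq} gives $\mu/\sigma_j\le C$.

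\emph{Proof of (d).} If $v_p^k\ge1/2$, the last press of $p$ has $\sigma_j/\mu\ge v_p^k-\delta^2$. Then \eqref{veq} gives $G(v_p^k)\ge-C\delta^2$, which bounds the maximum.

By (c), a press of age at most $\delta^{-2}$ forces $v_p^k\ge c$. A press of age $u>\delta^{-2}$, together with its signal, contributes at least $c\mu/(\mu+u)$ to \eqref{veq}. So $v_p^k\ge-CK^{-4}$ for every $p$, and $v_p^k\ge c\delta^9$ if $p$ has a press of age less than $\delta^{-13}$. On the other hand, by \eqref{clock} the sum of $\mu/\sigma_j$ over all presses is $O(\delta^{-14})$. There are $\delta^{-25}$ buttons, so one of them has $v_p^k\le C\delta^{11}$.
\end{proof}

\subsection{The cuts of a phase are consistent with convexity}
Put $\xi_j:=A^{-8}$ if $j$ is a signal of type $\ell\le0$ with $\theta_j<A^7$. For all other signals put $\xi_j:=0$.

\begin{lemma}\label{margin}
For every signal $j$, on a button $p$, and every step $k\ne j$ of the phase,
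\[
v_p^j-v_p^k+\ip{q_j}{y^k-y^j}+\xi_j\sigma_j(x^k)\ge A^{-9}.
\]
\end{lemma}
\begin{proof}
Let $u:=|t_k-t_j|$ and $V:=v_p^j-v_p^k$. By Lemma \ref{track}(d) and \eqref{button}, we always have $V\ge-C\delta^2$. Suppose that $u\le\delta^{-2}$. If $k<j$, then all presses of $p$ before step $k$ have age at least $\delta^{-13}/2$, so $V\ge1/2$. If $k>j$, then \eqref{button} gives $V\ge c/\sigma_j(x^k)-C\delta^2$.

Next, we replace $\ip{q_j}{y^k-y^j}$ by $\ip{q_j}{\bar y(t_k)-\bar y(\theta_j)}$. By \eqref{coeff} and Lemma \ref{track}(b), the error from block $i$ at step $k$ is at most $CA^{10}\delta^{1/3}$ if $u\le H_i$, and at most $A^{10}2^i\delta^{1/3}$ otherwise. So the total error is $O(\delta^{1/4}(1+\min\{u,2^{i_0}\}))$, where $i_0$ is the largest block that occurs in $q_j$. After this replacement, every spike and weak spike contributes a nonnegative amount.

Let the type be $\ell\ge1$. The control and brace contribute $O(\min\{u+\delta,2^\ell\}/L)$. If $u\le1/A$, this is $o(1)$, while $V\ge c$. If $u>1/A$, take the largest $i\le\ell-\nu$ with $2^i\le u$. By Lemma \ref{curve}, its spike contributes at least $c\min\{Au,2^\ell\}$, which dominates all the negative terms.

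Let the type be $\ell\le0$. All negative terms, apart from $\xi_j\sigma_j(x^k)$, are $O(A^{-8})$. Suppose that $\theta_j\ge A^7$. Then $V\ge cA^{-6}$ for $u\le A^6$, and the weak spike contributes at least $cA^{-7}$ for $u>A^6$. Suppose that $\theta_j<A^7$. For $k<j$ we have $V\ge1/2$ and $\xi_j\sigma_j(x^k)\ge-C/A$. For $k>j$ we have $V\ge c/A$ if $u\le A$, and $\xi_j\sigma_j(x^k)\ge cA^{-7}$ if $u>A$.
\end{proof}

We associate with the phase the convex function $F$ that is the maximum of
\begin{equation}\label{pieces}
\frac{\tau-\mu v_p}{\tau+t}\ \ (\text{all }p),\qquad
\psi_j:=\alpha_j-\frac{(1+\xi_j)\sigma_j}{\tau+t}\ \ (\text{signals other than anchors}),\qquad
\frac14+\frac h{4h_*}.
\end{equation}
All these pieces are affine in the original variables. Let $\varphi$ be the maximum of the pieces of the first kind. At the iterates of the phase, $\varphi$ is close to $1$, so the last piece is inactive. We have $\psi_j(x^j)=\varphi(x^j)$. For $k\ne j$, the number $(\tau+t_k)(\varphi-\psi_j)(x^k)$ equals the left side in Lemma \ref{margin} plus $\mu(\min v^j-\min v^k)=O(\delta^6)$, so it is positive.

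Thus \emph{every cut of the phase, other than an anchor, is a subgradient cut of $F$}. By Lemma \ref{margin}, \emph{every anchor has $\sigma_j\ge A^{-9}$ at all other iterates of the phase}.

\subsection{Proof of Theorem \ref{lower}}
Given $n$, take $K:=\lceil n^{c\ln n/\ln\ln n}\rceil$. Since $N=\exp(O(\sqrt{L\ln L}))$, we have $N^3\le n\le K$ when $c$ is small and $n$ is large. All cuts will involve only $h,x_1,\dots,x_N$. For the cube, maximizing the barrier over the other variables removes their inequalities. For the simplex, it also repeats $1-h-\sum_{i\le N}x_i\ge0$ a total of $n-N$ times. We prescribe cuts as follows and stop after $K$ of them, possibly in the middle of a phase.

\emph{Preparation.} For $i=1,\dots,N$, add the cut $x_i\le\zeta_ih$ through the current center. By Lemma \ref{basic}(b), $9^{-N}\le\zeta_i\le9^N$. The initial inequalities that are not homogeneous have the form $1-hB(z)\ge0$ with $|B|\le10^N$. Set $h_*:=10^{-N}$ and $F:=h$.

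\emph{Descent.} After the preparation, and after each phase, we cut with an active piece of the current function $F$. Every piece in \eqref{pieces} except the last has the form $(h/h_*)B(z)-b$, with $|B|\le2$ and $b\ge0$. Since $F\ge1/4$, each cut by such a piece, during or after the phase, can be written as $1-hB'(z)\ge0$ with $|B'|\le8/h_*$. Once $h\le h_*/9$, only the last piece is active, and all further cuts are ceilings.

Let $M$ be the current number of homogeneous inequalities. We end the descent at the first iterate whose preceding cut is a ceiling $h\le h_j$ with $h_j\le K^{-6}h_*$ and $h_j\le(1+4L/M)h$. This iterate is ready, and a new phase starts there.

The descent ends no later than the first iterate with $h\le K^{-7}h_*$. Otherwise, stationarity with respect to $\ln h$ at that iterate would give the contradiction
\[
M-1\le\sum_{\text{ceilings}}\frac h{h_j-h}\le\sum_{i=1}^K\frac M{4Li}+2\le\frac M2+2.
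\]
So $h_*$ decreases by a factor of at most $K^8$ from one phase to the next.

Each complete phase multiplies $M$ by at least $1+\delta^{19}$, and $N\le M\le2K$. Hence at most $\delta^{-20}$ phases are started. Each uses at most $2\delta^{-25}$ new coordinates, so $N$ coordinates suffice. All iterates have $h\ge e^{-3N}$.

\emph{A common feasible point.} Let $x^*$ be the point with $h=e^{-9N}$, with $z=0$, and with all unused variables zero. An anchor has $\sigma_j(x^*)=v_p^j-\ip{q_j}{y^j}\ge1/2$. Inspecting the other cuts as well, we see that $x^*\in P_0$, and that every cut, scaled to have a unit normal, has slack at least $e^{-CN}$ at $x^*$. By Lemma \ref{basic}(a), the same is true at every later iterate.

\emph{The function.} Divide the run into at most $2N$ consecutive segments. Each preparatory cut is a segment, the first descent is a segment, and each phase together with its descent is a segment. To a preparatory cut $j$ assign the function $-s_j$, and to the first descent assign $h$. To a phase assign the maximum of $F$ and the functions $F(x^j)-\Gamma s_j$, where $j$ runs over its anchors. For a large enough $\Gamma=e^{O(N)}$, such a piece is active at $x^j$. It is inactive at the other iterates of the segment, at all later iterates, and at $x^*$.

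Every cut is now a subgradient cut of the function of its segment. The values of that function on its segment exceed its values at all later iterates, and at $x^*$, by at least $e^{-CN}$. For a complete segment, this follows from the slack of its last cut. For an unfinished segment, it follows from $h(x^*)=e^{-9N}$.

All Lipschitz constants are at most $e^{CN}$. After shifting and scaling, the function $F_r$ of segment $r\ge1$ is therefore $1$-Lipschitz, is at least $\vartheta:=e^{-CN}$ on its segment, and is at most $0$ at later iterates and at $x^*$. In particular, $F_r\le N$ on $P_0$. Put
\[
f_0:=\max_r\ (\vartheta/(2N))^rF_r.
\]
On segment $r$, the $r$th term is the largest. So every cut is given by a subgradient $g^k$ of $f_0$, and $f_0(x^*)\le0$, while $e^{-CN^2}\le f_0(x^k)\le1$.

\emph{Smoothing.} The affine functions $l_j(x):=e^{f_0(x^j)}(1+\ip{g^j}{x-x^j})$ support $e^{f_0}$. Equality $l_j(x^k)=l_k(x^k)$ requires $s_j(x^k)=0$, and hence $j\ge k$. So, for small $\epsilon>0$, the function $\max_j(l_j-j\epsilon)$ equals $l_k-k\epsilon$ near $x^k$. Divide it by $e$, and convolve it with a nonnegative symmetric mollifier of small support. The result $f$ is smooth, convex and $1$-Lipschitz, and its gradient cuts are the prescribed ones. Finally, $f(x^k)-f(x^*)\ge e^{-CN^2}>2^{-n}$ for all $k<K$. \qed

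\section{Convergence of the algorithm}\label{convergence}

In this section we prove Theorem \ref{upper}, keeping only the notation of Section \ref{notation}. Suppose that $x^0,\dots,x^K$ all have error greater than $\varepsilon$. Put $\Lambda:=\lceil C_0(n+\ln(K/\varepsilon))\rceil$, where $C_0$ is a large constant. It is enough to show that $\ln K=O(\ln^2\Lambda)$, so we may assume $K\ge\Lambda^{200}$.

Let $x^*$ be obtained by moving a minimizer a fraction $\varepsilon/(2\sqrt n)$ of the way to $x^0$. Subtract a constant so that $f(x^*)=0$; then $f(x^k)\ge\varepsilon/2$. By \eqref{convex} and Lemma \ref{basic}, the numbers $f(x^k)$, $s_j(x^*)$, $\rho_j$, and $s_j(x^k)$ for $j<k$ all lie in $[e^{-\Lambda},e^\Lambda]$. So \eqref{energy} gives
\begin{equation}\label{holder}
D_a(x^b)=\sum_{a\le j<b}\ln\big(s_j(x^b)/\rho_j\big)\le2\Lambda(b-a).
\end{equation}
It also gives $\sum_{0\le j<K}\ln(f(x^j)/\rho_j)\le D_0(x^*)\le K$. Call cut $j$ \emph{steep} if $f(x^j)\le e^2\rho_j$. It follows that at least $K/(3\Lambda)$ cuts are steep. We shall show that so many steep cuts are impossible in a very long run.

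\subsection{Growth of the slacks}
Put $\mu_j^N:=\max_{j<k\le j+N}s_j(x^k)/\sqrt{k-j}$.

\begin{lemma}\label{growth}
There is a set $X$ of $O(K\Lambda^{-6})$ cuts such that, for every $k\le K$ and every power of two $N\in[\Lambda^{10},K\Lambda^{-16}]$,
\[
\sum_{\substack{\max\{0,k-N\}\le j<k\\ j\notin X}}\frac{\mu_j^N}{s_j(x^k)}\le C\Lambda^{16}\sqrt N.
\]
\end{lemma}
\begin{proof}
For each $N$ we discard $O(K\Lambda^{-7})$ cuts. Divide the run into blocks $[a,a+B)$ of length $B:=N\Lambda^9$, and discard the remainder. For $a\le k\le a+B$, put
\[
Q_k:=\{x\in\textup{int}\,P_k:\ D_a(x)\le3\Lambda B\}.
\]
These convex sets decrease, and $Q_k$ contains $x^k,\dots,x^{a+B}$ by \eqref{holder}. They all contain the ball of radius $e^{-3\Lambda}$ around $x^{a+B}$, so their volumes lie in $[e^{-C\Lambda^2},1]$. Divide the block into cells $[d,d+N)$. Discard the last cell, and the $O(\Lambda^2)$ cells with $\vol\,Q_{d+2N}<\frac12\vol\,Q_d$.

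For $j$ in a remaining cell, let $w_j:=\sup_{Q_d}s_j-\inf_{Q_d}s_j$. A slab of relative width $1/(4n)$ holds at most a quarter of the volume of a convex body. So the centroid $z$ of $Q_{d+2N}$ has $s_j(z)\ge w_j/(8n)$. For $d<k\le d+2N$, \eqref{energy} gives $D_k((z+x^k)/2)\le C\Lambda B$. Since $\omega(r)\ge r/2-1$,
\begin{equation}\label{widths}
\sum_{j<k\text{ in the cell}}w_j/s_j(x^k)\le Cn\Lambda B\le C\Lambda^{11}N.
\end{equation}

Let $\mathcal H_j:=I+\sum_{d\le i<j}g^i(g^i)^\top/w_i^2$, and let $j<k\le j+N$. For $d\le i<j$, both $s_i(x^j)$ and $s_i(x^k)$ lie in $(0,w_i]$. Since $\omega(r)\ge(r-1)^2/(2\max\{1,r\})$,
\[
\|x^k-x^j\|_{\mathcal H_j}^2\le n+2D_j(x^k)\le5\Lambda(k-j).
\]
The sum of $\ln(1+\|g^j/w_j\|^2_{\mathcal H_j^{-1}})$ over the cell equals $\ln\det\mathcal H_{d+N}\le C\Lambda^2$. After discarding $O(N\Lambda^{-7})$ cuts of the cell, we have $\|g^j/w_j\|^2_{\mathcal H_j^{-1}}\le C\Lambda^9/N$. Hence $\mu_j^N\le C\Lambda^5w_j/\sqrt N$. The range $[k-N,k)$ meets at most two cells, so \eqref{widths} completes the proof.
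\end{proof}

Divide the run into $O(\Lambda^{17})$ intervals of length at most $K\Lambda^{-17}$. Subdivide each one according to the dyadic range of the least value of $f$ seen since its start. This gives $O(\Lambda^{18})$ intervals. One of them, $[a,b)$, contains
\[
S\ge\Lambda^4\,|X\cap[a,b)|+K\Lambda^{-20}
\]
steep cuts. We call the cuts in $[a,b)$ \emph{new}. Rescale $f$ so that $t_j:=-\min_{a\le i\le j}f(x^i)$ lies in $[-2,-1)$ for all new $j$. The logarithms of the slacks remain $O(\Lambda)$.

For $t\le t^+:=t_{b-1}$, let $k(t)$ be the first new index $j$ with $t_j\ge t$, and let $x(t):=x^{k(t)}$. Then $f(x(t))\le-t$, and a new index satisfies $j<k(t)$ exactly when $t_j<t$. By \eqref{convex},
\[
\sigma_j(u):=s_j(x(t_j+u))\ge u\qquad\text{for all real }u\le t^+-t_j.
\]
Fix $H':=\Lambda^{-23}$, $H:=\Lambda^{-46}$ and $R:=\Lambda^{40}$. Let $h$ range over $[K^{-1/2},R^{-2}]$, and put $M_j(h):=\max\{s_j(x^k):j<k\le k(t_j+2h)\}$.

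\begin{lemma}\label{regular}
There is a set $\mathcal J$ that contains all but $O(S/\Lambda^2)$ new cuts, with $t_j\le t^+-3H'$ for $j\in\mathcal J$. For each $h$, all but $O(S/\Lambda^2)$ cuts in $\mathcal J$ satisfy
\begin{equation}\label{star}
\int_h^H\frac{M_j(h)}{\sigma_j(u)\sqrt{hu}}\,du\le R.
\end{equation}
\end{lemma}
\begin{proof}
For each power of two $u\in[K^{-1/2},1/4]$, divide $[-2,-1)$ into intervals $[t,t+u)$. Let $[a',b')$ be the set of new indices with $t_j\in[t,t+u)$. Call the interval \emph{overfull} if $N':=b'-a'\ge3Ku$.

In that case, the point $z:=(1-u)x^{a'}+ux^*$ has $f(z)\le-t-u$, so $z\in P_{b'}$. Also $D_{a'}(z)\le3Ku\le N'$. By concavity of the logarithm and \eqref{balance},
\[
D_{a'}(x^{b'})-D_{a'}(z)\le\sum_{j<a'}\Big(\frac{s_j(z)}{s_j(x^{b'})}-1\Big)\le N'.
\]
So $D_{a'}(x^{b'})\le2N'$. On the other hand, we can use $\ln r\ge3-e^2/r$ in \eqref{holder}, and apply Lemma \ref{growth} with $\rho_j\le\mu_j^N$. This gives
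\[
D_{a'}(x^{b'})\ge3N'-C\Lambda^{16}\sqrt{N'}-C\Lambda|X\cap[a',b')|.
\]
Hence $N'\le C\Lambda|X\cap[a',b')|$.

For every $u$, remove the cuts in the overfull intervals and in the intervals just before them. Also remove $X$ and the cuts with $t_j>t^+-3H'$. This removes $O(\Lambda^2|X\cap[a,b)|+KH')=O(S/\Lambda^2)$ new cuts; let $\mathcal J$ be the rest. For $j\in\mathcal J$ and $K^{-1/2}\le u\le H'$, we have $k(t_j+u)-j\le12Ku$.

Let $h\le u\le H$, and take a power of two $N\in[24Ku,48Ku)$. Then $M_j(h)\le C\mu_j^N\sqrt{Kh}$ for $j\in\mathcal J$. Apply Lemma \ref{growth} at $k(t)$ and integrate over $t\in[-2,t^+]$. We obtain
\[
\sum_{j\in\mathcal J}\int_u^{2u}\frac{M_j(h)}{\sigma_j(u')}\,du'\le C\Lambda^{16}K\sqrt{hu}.
\]
Summing over $O(\Lambda)$ values of $u$ shows that the integrals in \eqref{star} add up to $O(\Lambda^{17}K)$. So only $O(K\Lambda^{-23})$ of them exceed $R$.
\end{proof}

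\subsection{An inequality for a single cut}
For $u>0$, put $\kappa_j(u):=1-u/\sigma_j(u)\in[0,1)$ and $v_j(u):=\ln(\sigma_j(u)/u)\ge0$. Both measure the gap in the inequality $\sigma_j(u)\ge u$. For a function $v$, write
\[
\partial_\beta v:=\frac1h\int_\beta^{\beta+h}v-\frac1H\int_{\beta-H}^\beta v.
\]

\begin{lemma}\label{hardy}
Let $j\in\mathcal J$ satisfy \eqref{star}, let $2H\le\beta\le t^+-t_j-h$, and drop the index $j$. Then
\begin{multline*}
\int_0^\beta\Big[\frac1h\Big(\frac{\sigma(u+h)}{\sigma(u)}-1\Big)+\frac1H\Big(\frac{\sigma(u-H)}{\sigma(u)}-1\Big)\Big]du\\
\ge\frac12\int_h^{H/2}\kappa\,\frac{du}u-\frac{C\ln\Lambda}h\int_0^{2h}\kappa\,du+\partial_\beta v.
\end{multline*}
Moreover, if $M(h)\ge10Rh$, then $\int_h^{2h}\kappa\,du/u\ge1/2$.
\end{lemma}
\begin{proof}
Subtract $1/u$ from the first term of the integrand and add it to the second. Call the results $F^+$ and $F^-$. From $\sigma(u)\ge u$ we get $F^+\ge-(1/u+1/h)\kappa$ and $F^-\ge(1/u-1/H)\kappa$. So $F^+$ on $(0,h]$ and $F^-$ on $(0,H]$ together contribute at least
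\[
I_0:=\int_h^H\Big(\frac1u-\frac1H\Big)\kappa\,du-\frac2h\int_0^h\kappa\,du.
\]
For the remaining ranges, put $Z:=M(h)/(Rh)$, and note that $v\le\ln(RZ)$ on $[h,2h]$.

\emph{Case $Z<10$.} The inequality $e^r-1\ge r$ gives
\[
F^+\ge\Big(\frac1h+\frac1u\Big)\big(v(u+h)-v(u)\big),\qquad F^-\ge\Big(\frac1H-\frac1u\Big)\big(v(u-H)-v(u)\big)
\]
for $u>h$ and $u>H$, respectively. Shift the variables and use $v\ge0$. The whole integral is then at least $I_0-\frac2h\int_h^{2h}v+\partial_\beta v$. Since $v\le(1+v)\kappa\le C\kappa\ln\Lambda$ on $[h,2h]$, the claim follows.

\emph{Case $Z\ge10$.} We apply $r-1\ge\ln r$ directly to the two ratios of values of $\sigma$. The integrals of $h^{-1}\ln(1+h/u)-1/u$ over $(h,\beta)$ and of $H^{-1}\ln(1-H/u)+1/u$ over $(H,\beta)$ are both at least $-1$. With $\mathcal K:=\int_h^H\kappa\,du/u$, the whole integral is therefore at least
\begin{equation}\label{case2}
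\mathcal K+\frac1H\int_0^Hv-\ln(RZ)-C+\partial_\beta v.
\end{equation}
Condition \eqref{star} says that $\int_h^HZ\sqrt{h/u}\,e^{-v}\,du/u\le1$. Restricting it to $[h,2h]$ proves the last assertion of the lemma.

Let $Z_1:=\max\{1,Z\sqrt{h/H}\}$. Restricting the same condition to $u\le hZ^2$ gives $\mathcal K\ge2\ln(Z/Z_1)-1$. We also have $\frac1H\int_0^Hv\ge\ln Z_1-C$. This is clear if $Z_1=1$. Otherwise, integrate $v\ge\ln Z_1-Z_1e^{-v}$ over $[h,H]$, and use $\ln Z_1=O(\Lambda)$ and $h/H\le1/\Lambda$. So \eqref{case2} is at least $\mathcal K/2-\ln R-C+\partial_\beta v$. Since $\frac1h\int_0^{2h}\kappa\ge1/2$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
By \eqref{balance}, for every $t\le t^+-h$,
\[
\sum_{j<k(t)}\Big[\frac1h\Big(\frac{s_j(x(t+h))}{s_j(x(t))}-1\Big)+\frac1H\Big(\frac{s_j(x(t-H))}{s_j(x(t))}-1\Big)\Big]=0.
\]
All terms vanish for $t\le-3$. Integrate over $t\le\beta$, and average over $\beta\in[t^+-2H',t^+-H']$. For a function of size $O(\Lambda)$, the average of a boundary term $\partial_\beta$ is $O(\Lambda H/H')=O(\Lambda^{-22})$. Summed over all inequalities, such terms are $O(S/\Lambda)$.

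By $r-1\ge\ln r$, an inequality $j<a$ contributes at least the boundary term of $\ln s_j(x(t))$. Every new cut contributes at least $-C\Lambda$. Indeed, the logarithms telescope in the same way, except for the second ratio at $0<t-t_j\le H$. That part contributes at least $-1-\int du/\sigma_j(u)\ge-C\Lambda$, because $\sigma_j(u)\ge\max\{u,e^{-C\Lambda}\}$.

We use this crude bound for the $O(S/\Lambda^2)$ exceptions in Lemma \ref{regular}, and Lemma \ref{hardy} for the other new cuts. With $E(u):=\sum_{j\in\mathcal J}\kappa_j(u)$, we obtain
\[
\int_h^{H/2}E\,\frac{du}u\le\frac{C\ln\Lambda}h\int_0^{2h}E\,du+\frac{CS}\Lambda.
\]
Let $Y(s):=\int_0^{H/2}\min\{1,u/s\}E(u)\,du/u$, so that $-sY'(s)=s^{-1}\int_0^sE$. For $2K^{-1/2}\le s\le2R^{-2}$, the last inequality gives
\[
Y(s)\le-C_1\ln\Lambda\cdot sY'(s)+C_1S/\Lambda
\]
with an absolute constant $C_1$. Hence $s^{1/(C_1\ln\Lambda)}(Y(s)-C_1S/\Lambda)$ is nonincreasing on this interval.

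At the left end, $Y\le CK\Lambda$. At the right end, where $h=R^{-2}$, every steep cut in $\mathcal J$ has $M_j(h)\ge\rho_j\ge e^{-2}\ge10Rh$. The last assertion of Lemma \ref{hardy} then gives $Y\ge S/5$. Therefore
\[
cK\Lambda^{-20}\le CK\Lambda\,\big(R^2K^{-1/2}\big)^{1/(C_1\ln\Lambda)},
\]
and so $\ln K=O(\ln^2\Lambda)$. \qed

\section{The weight-space algorithm and conclusion}\label{conclusion}

\subsection{A consequence for interactive optimization}
The $W$-space algorithm of \cite{KMT} maximizes a concave utility function $U$ of the slack vector $s$ of a linear program. It cuts the simplex of weights $w$, and it queries the decision maker at the weighted analytic center of $w$.

\begin{corollary}
Let the feasible region be the unit simplex in $\R^n$, with $n$ large. Let the $W$-space algorithm choose each new weight vector as the exact analytic center, without cut elimination. There is a smooth, increasing, concave utility function, with partial derivatives in $[1,3]$, for which none of the first $n^{c\ln n/\ln\ln n}$ proposals has utility within $2^{-n}$ of the maximum.
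\end{corollary}
\begin{proof}
Here $s=(x,1-\sum x_i)$. The only dual vector of a weighted center with $\sum w_i=1$ is the all-ones vector, so $w=s$. By the proof of \cite[Proposition 4.4]{KMT}, the cut at $w^k$ is $\ip{\nabla U(s^k)}{s-s^k}\ge0$. So the algorithm is ACCPM applied to $-U$ on the simplex. Take $U(s):=2\sum_{i=1}^{n+1}s_i-f(s_1,\dots,s_n)$, with $f$ from Theorem \ref{lower}.
\end{proof}

\subsection{Conclusion}
For convex minimization with central cuts, ACC\-PM is quasi-polynomial and is not polynomial. A polynomial guarantee requires a change to the method, such as the cut elimination of \cite{AV}. We close with the limits of our results.
\begin{enumerate}
\item At accuracy $2^{-n}$, the exponents in our two bounds differ by a factor $O(\ln\ln n)$. We do not determine the rate in fixed dimension as $\varepsilon\to0$.
\item The constants are very large, and we give no short description of the hard function. The lower bound concerns oracle complexity, not behavior at practical sizes.
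\item Neither theorem covers approximate centers, deep cuts, or the epigraph form of \cite{GHV}, in which the best value found so far tightens the localization set.
\end{enumerate}

\appendix
\section{Proofs of the auxiliary lemmas}\label{tools}

\begin{proof}[Proof of Lemma \ref{curve}]
We have $\phi(u)=\mathbb E\cos(\xi u)$, where $\xi$ has density $6/(\pi(1+\xi^2)(4+\xi^2))$. Replace $\xi$ by $0$ whenever $|\xi|>1/\eta$. This changes the expectation and its first two derivatives by $O(\eta)$. Take $m/2$ independent samples $\xi_i$ of the truncated variable, and put
\[
\gamma(u):=\sqrt{2/m}\,\big(\cos\xi_iu,\ \sin\xi_iu\big)_{i\le m/2}.
\]
Then $\tilde\phi(u)$ is the average of the $\cos\xi_iu$. These terms and their first two derivatives are bounded by $\eta^{-2}$. By Hoeffding's inequality, at a fixed $u$ each of the three averages is within $\eta$ of its expectation, except with probability $2\exp(-m\eta^6/4)=2e^{-A/2}$. The third derivatives are bounded by $\eta^{-3}$. So a union bound over a grid of spacing $\eta^4$ in $[-K^2,K^2]$ gives the required approximation. Finally, $\|\gamma'\|^2=-\tilde\phi''(0)=2+O(\eta)$.
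\end{proof}

\begin{proof}[Proof of Lemma \ref{psilemma}]
Let $G_1:=-G'=v^{-2}+(1+v)^{-2}+(1-v)^{-2}$. On $(0,v_*)$ we have $0<G<1/v$, so $G_1\ge G^2$. Also $da/dv=1+G_1/G^2$ and $1/\Psi=a+v_*-v$. This gives the bounds on $1/\Psi$, and
\[
(1/\Psi)'=G_1/(G_1+G^2)\in[1/2,1].
\]
For $a\ge-1/4$, the variable $v$ is bounded away from $0$. One more differentiation gives $(1/\Psi)''=O(G^3)$ there, and the bound on $\Psi''$ follows.

Log-convexity means that $-\Psi/\Psi'=1/G+G/G_1$ is nondecreasing in $v$. Its derivative is $G_1/G^2-1-GG_1'/G_1^2$. For $v\le1/2$, this is nonnegative because $G_1'\le0$. For $v\ge1/2$, it is positive because $G\le2/3$, $G_1\ge8$ and $|G_1'|\le2G_1^{3/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kaluza}]
Kaluza's theorem \cite{Kaluza} states that a positive log-convex sequence satisfies $w_0/\sum_rw_rz^r=1-\sum_{r\ge1}\pi_rz^r$ with all $\pi_r\ge0$. Since $\sum w_r=\infty$, letting $z\uparrow1$ gives $\sum\pi_r=1$. Dividing by $1-z$ gives
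\[
\sum_r\lambda_rz^r\,\sum_rw_rz^r=\frac{w_0}{1-z}.
\]
These identities yield the two formulas for $b$. They also give $\sum_{r+r'<N}\lambda_rw_{r'}=Nw_0$. The two-sided estimate follows because the square $r,r'<N$ lies between the triangles $r+r'<N$ and $r+r'<2N$.

Let $\mathcal F$ be the maximum in the last assertion. Then $\|F_i-F_{i-r}\|\le2\mathcal F\min\{r,N\}/N$. Since $\sum_r\pi_r\min\{r,N\}=\sum_{r<N}\lambda_r$, the bound on $\|b_i\|$ follows.
\end{proof}

\end{document}
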